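# DRIFTING MULTIPLIERS IN ITERATIVE METHODS FOR CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Uzawa [1] studied two difference schemes for concave programming: the Arrow–Hurwicz gradient method (I), and the modified method (II) that now bears his name. His general theorems state that, for a strictly concave maximand and a small constant rate $\rho$, the solution ends near the *set* of saddle-points. His introduction speaks of a neighborhood of *a* saddle-point. The two statements differ when the multipliers are not unique. We shall show that the second is false for both methods, even for polynomials of degree four.

We first prove that the multipliers of (II) can follow an arbitrary law of motion. Given a polytope of multipliers, a continuous vector field on it, and a tolerance, we construct one quartic program whose multipliers eventually move along that field, within the tolerance, while they keep off the boundary of the polytope. This holds for every initial position outside a hyperplane and all sufficiently small rates, with countably many exceptions. If the polytope has dimension at least two, it follows that every compact connected subset can be approximated by the limit sets of solutions starting near most of the polytope.

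We then give, for each of the two methods, a program with three variables and four restrictions whose multipliers form a segment. Solutions starting near either end, apart from similar exceptions, cross almost the whole segment infinitely often. Finally, we show for (II) that such examples require nonlinear restrictions, that polynomial ones require degree at least four, and that our speed of drift, of order $\rho^3$ per step, is the greatest possible in that degree.

Later treatments of constant rates, such as Nedić and Ozdaglar [2], estimate values and infeasibility, and leave aside the motion along the set of multipliers. The non-convergent examples of He, Xu, and Yuan [3] lack strict concavity. Ríos-Zertuche [4] makes a subgradient sequence travel around a circle of minimizers, using a non-convex function and specially chosen vanishing steps. The convex counterexamples of Bolte and Pauwels [5] concern other methods and questions.

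The closest work known to us is that of Arora, Li, and Panigrahi [6], from which we take the idea that an oscillation of period two causes a slow drift along a set of minimizers. (For drift caused by noise, see [7].) Their drift is a gradient flow that reduces curvature. Here the problem is concave, the method is deterministic, and the drift need not reduce anything.

## 2. Concave Programming and the Set of Multipliers

We consider the maximization of $f(x)$ subject to $g(x)\ge0$, with Lagrangian $\varphi(x,u)=f(x)+u\cdot g(x)$. The assumptions are those of [1]:

(a) *$f$ and the components of $g$ are concave and continuously differentiable on the whole space;*

(b) *$g(x^0)>0$ for some $x^0$;*

(c) *$f$ is strictly concave;*

(d) *for each $u\ge0$, $\varphi(\cdot,u)$ attains its maximum, at a point denoted by $x(u)$.*

Let $\bar x$ be the optimum, $\bar U$ the compact set of its multipliers, and $d(u)$ the distance from $u$ to $\bar U$. With $a_+=\max\{0,a\}$, the two methods are

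$$\text{(I)}\qquad x(t+1)=[x(t)+\rho\varphi_x(x(t),u(t))]_+,\qquad u(t+1)=[u(t)-\rho g(x(t))]_+,$$

$$\text{(II)}\qquad x(t)=x(u(t)),\qquad u(t+1)=[u(t)-\rho g(x(t))]_+ .$$

Initial positions are non-negative. A component is *truncated* when a negative value is replaced by zero. A superscript $+$ denotes the value at the next step, and $U_\rho$ denotes the set of limit points of $u(t)$. Distances between sets are Hausdorff distances.

The only stability result that we take from [1] is its Theorem 2:

(U) *Given $u(0)$ and $\varepsilon>0$, for all sufficiently small $\rho$ the solution of* (II) *satisfies $d(u(t))\le\max\{d(u(0)),\varepsilon\}$ for all $t$, and $d(u(t))\le\varepsilon$ for all large $t$.*

Since $x(u)$ is continuous, the steps of such a solution have length $O(\rho)$. We say that a statement holds for *nearly all small* $\rho$ if it holds outside a countable subset of an interval $(0,\rho_0]$. The subset and $\rho_0$ may depend on the initial position.

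Let $L$ be a subspace of $\mathbb R^m$, $\Pi$ the orthogonal projection onto $L$, and $\bar y>0$ a vector such that

$$P=\{y\ge0\mid y-\bar y\in L\}$$

is bounded. Every set $\bar U$ has this form once its identically vanishing components are deleted. Since $L$ contains no non-zero non-negative vector, Stiemke's theorem gives a vector $\lambda>0$ in $L^\perp$. We normalize it so that $\lambda\cdot y=1$ on $P$.

All our examples have the following form, in which the pair $(w,x)$ takes the place of $x$.

PROBLEM Q. *Find $w\in L^\perp$ and $x\in\mathbb R^n$ that maximize*

$$-\bar y\cdot w-\tfrac12|w|^2-c\cdot\Omega x-H_0(x)$$

*subject to $w_j-H_j(x)\ge0$ $(j=1,\dots,m)$ and $\Omega x\ge0$.*

Here $H_0,\dots,H_m$ are convex homogeneous quartic polynomials, $H_0$ is strictly convex, $c\in\{0,1\}^n$, and $\Omega$ is a positive diagonal matrix. Unless otherwise stated, $\Omega$ is the identity.

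Writing the multipliers as $u=(y,c+z)$, we have

$$\varphi=(y-\bar y)\cdot w-\tfrac12|w|^2+z\cdot\Omega x-H(x,y),\qquad H=H_0+\sum_j y_jH_j .$$

The forms $H_j$ are non-negative and $H_0$ is positive definite, so (a), (c), and (d) hold. For (b), take $x>0$ and a large multiple of $\lambda$ for $w$. The optimum is $(w,x)=0$, and

$$\bar U=P\times\{c\}.$$

When $\Omega$ is the identity, the maximizer used in (II) is given by $w=(I-\Pi)(y-\bar y)$ and $H_x(x,y)=z$.

The drift will be driven by an oscillation of $z$. The first lemma shows that the oscillation is rarely extinguished, and the second will determine its amplitude.

LEMMA 1. *Suppose that $H_x(x,y)\ne0$ for every complex $x\ne0$ and every $y$ with $0\le y\le y(0)$. Let $c_i=1$ and $z_i(0)\ne0$. Then, for all but countably many $\rho$, the solution of* (II) *has $z_i(t)\neq0$ for every $t$.*

PROOF. Fix $t$, and fix which components are truncated at each of the first $t$ steps. These steps, together with the condition $z_i(t)=0$, form a system of polynomial equations in $\rho$ and the iterates. By Chevalley's theorem, the set of complex $\rho$ for which it has a complex solution is finite or has finite complement.

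In the latter case there is a sequence of complex solutions with $\rho\to0$. Along it, each $u(s)$, $s\le t$, tends to a vector obtained from $u(0)$ by replacing some components by zero. Indeed, if this holds for $s$, the hypothesis and homogeneity give $|x(s)|^3\le C|z(s)|$. Thus $x(s)$ and $w(s)$ stay bounded, and the assertion follows for $s+1$.

Hence $z_i(t)$ tends to $z_i(0)$ or to $-1$, a contradiction. Each of the countably many systems therefore excludes only finitely many rates, q.e.d.

LEMMA 2. *Let $\psi(\sigma)=|\sigma-2\sigma^{1/3}|$ and $0<\eta\le1/200$. Suppose that positive numbers $\sigma(t)$ satisfy*

$$\sigma(t+1)\le\psi(\sigma(t))+\eta\,\sigma(t)^{1/3}\quad\text{for all }t,$$

$$\sigma(t+1)\ge\psi(\sigma(t))-\eta\,\sigma(t)^{1/3}\quad\text{whenever }\sigma(t-1)\le2 .$$

*Then there is a $t_0$ such that $|\sigma(t)-1|\le5\eta$ for $t\ge t_0$ and*

$$\sum_{t<t_0}\sigma(t)^{4/3}\le\sigma(0)^2+C_\eta ,$$

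*where $C_\eta$ depends only on $\eta$.*

PROOF. For $\sigma\ge2$ we have $\psi(\sigma)\le\sigma-1.1\,\sigma^{1/3}$. Thus $\sigma^+\le\sigma-\sigma^{1/3}$ and $\sigma^{4/3}\le\sigma^2-(\sigma^+)^2$. The sequence therefore reaches $(0,2]$, and the earlier terms contribute at most $\sigma(0)^2$.

Since $\psi<1.09$ on $[0,2]$, all subsequent terms are at most $1.1$, and both inequalities apply to them. If such a term is at most $1/2$, then $\sigma^+\ge2\sigma$. So $[1/2,1.1]$ is reached after a bounded contribution to the sum. On that interval $|\psi'|\le1/2$ and $\psi(1)=1$, whence $|\sigma^+-1|\le\frac12|\sigma-1|+2\eta$. The conclusion follows, q.e.d.

## 3. The Modified Gradient Method with a Prescribed Drift

For $a,b\in\mathbb R^m$ define

$$\Phi_{a,b}(y)=4(a\cdot y)_+\Pi b-(a\cdot y)\Pi a-(b\cdot y)\Pi b .$$

This will turn out to be the drift caused by one multiplier that is truncated at every second step.

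LEMMA 3. *Finite sums of fields $\Phi_{a,b}$ with $b\cdot y<0$ on $P$ are uniformly dense among the continuous maps from $P$ to $L$.*

PROOF. The restrictions of these sums to $P$ form a convex cone $\mathcal C$, since $\Phi_{sa,sb}=s^2\Phi_{a,b}$ for $s>0$. For $e\in L$ and $M>\max_P|e\cdot y|$, we have on $P$

$$\Phi_{e+M\lambda,\;e-M\lambda}=(2e\cdot y+4M)e,\qquad \Phi_{0,\;e-M\lambda}=(M-e\cdot y)e .$$

Adding the first identity for $e$ and for $-e$ shows that $(e\cdot y)e\in\mathcal C$. The second then shows that $\mathcal C$ contains every constant field. As $a\cdot y-\Pi a\cdot y$ is constant on $P$, it contains $(a\cdot y)\Pi a$ for every $a$.

We may therefore cancel the last two terms of $\Phi_{a,\,e-M\lambda}$, and obtain $(a\cdot y)_+e\in\mathcal C$ for all $a\in\mathbb R^m$ and $e\in L$.

The rest is the usual argument for ridge functions (cf. [8]). Every affine function on $P$ has the form $a\cdot y$. Linear combinations of their positive parts include all continuous piecewise linear functions of one linear form. These approximate the functions $\exp(a\cdot y)$, whose span is dense by the Stone–Weierstrass theorem, q.e.d.

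In the next theorem the components of $x$ and $z$ are numbered $0,1,\dots,N$, and $c=(1,0,\dots,0)$.

THEOREM 1. *Let $P$ be as in Section 2, let $F:\mathbb R^m\to L$ be continuous, and let $\delta>0$. There exist a Problem* Q *and positive constants $\gamma,d_0,C$ with the following property. For every initial position with $z_0(0)\ne0$ and nearly all small $\rho$, there is a $t_0$ such that the solution of* (II) *satisfies*

$$\left|\frac{\Pi\,(y(t+2)-y(t))}{\gamma\rho^3}-F(y(t))\right|\le\delta\tag{1}$$

*whenever $t\ge t_0$, $y(t+1)>0$, and $y(t+2)>0$. If $d(u(0))\le d_0$, then also*

$$|\Pi\,(y(t)-y(0))|\le C(|z(0)|^2+\rho^3)\tag{2}$$

*whenever $t\le t_0$ and $y(1),\dots,y(t)>0$.*

PROOF. By Lemma 3, choose $a_i,b_i$ $(i=2,\dots,N)$ such that

$$b_i\cdot y<0,\qquad\Big|F(y)-\sum_{i=2}^N\Phi_{a_i,b_i}(y)\Big|\le\frac\delta2\qquad(y\in P).\tag{3}$$

We shall choose a small $\nu>0$, and then a small $\kappa\in(0,\nu]$. Constants implied by $O$ are independent of $\nu,\kappa,\rho$.

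*The program.* Put

$$R=x_0^2+\frac12\sum_{i=1}^Nx_i^2,\qquad G=\frac18R^2+\frac\nu4\sum_{i=0}^Nx_i^4,$$

$$A=\frac{20x_0+x_1/\kappa}{16},\qquad B=\frac{4x_0+x_1/\kappa}{16},\qquad Q=\kappa^3x_0^2\sum_{i=2}^Nx_i\,(Aa_i+Bb_i).$$

Thus $Q$ is an $m$-vector of quartic forms with coefficients $O(\kappa^2)$. Define

$$H_0=\tfrac12(G+\kappa x_0^3x_1),\qquad H_j=\lambda_jH_0+Q_j\quad(j=1,\dots,m).$$

Then

$$H=\theta\,(G+\kappa x_0^3x_1)+y\cdot Q,\qquad\theta=\tfrac12(1+\lambda\cdot y).$$

The Hessian of $G$ is positive definite on the unit sphere, so all the $H_j$ are strictly convex for small $\kappa$.

To check the hypothesis of Lemma 1, write $R=\sum\mu_ix_i^2$, so that $G_{x_i}=x_i(\mu_iR/2+\nu x_i^2)$. At a complex zero of $G_x$ with support $S$ we get $R=-R\sum_S\mu_i^2/(2\nu)$. Hence $R=0$, and then $x=0$. Since $\lambda>0$, the coefficients of $H/\theta-G$ are $O(\kappa)$ uniformly in $y\ge0$. For small $\kappa$, therefore, $H_x$ has no complex zero other than the origin.

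We discard the rates excluded by Lemma 1 for $i=0$, and take $\rho\le\nu$. By (U), we have $d(u(t))\le\kappa$ from some time on if $\rho$ is small, and from time zero on if $d(u(0))\le d_0=\kappa$. We consider only these times. Then $\theta=1+O(\kappa)$, and the multiplier $1+z_0$ is never truncated.

*The oscillation.* Set $X=\rho^{-1/2}x$ and $Z=\rho^{-3/2}z$, and henceforth evaluate $R,A,B$ at $X$. By homogeneity $Z=H_x(X,y)$, and (II) gives

$$Z_0^+=Z_0-X_0,\qquad Z_i^+=(Z_i-X_i)_+\quad(i\ge1).$$

As $\Pi w=\Pi\lambda=0$, it also gives

$$\Pi(y^+-y)=\rho^3\,\Pi Q(X)\qquad\text{if }y^+>0.\tag{4}$$

Since $H-\theta G$ is divisible by $x_0^2$, differentiation yields

$$Z_0=\tfrac12RX_0(1+O(\nu)),\qquad Z_i=D_iX_i+E_i\quad(i\ge1),\tag{5}$$

where $D_i=\theta(R/4+\nu X_i^2)=\frac14R(1+O(\nu))$ and

$$E_1=\theta\kappa X_0^3+O(\kappa^2X_0^2R^{1/2}),\qquad E_i=\kappa^3X_0^2(A\,a_i\cdot y+B\,b_i\cdot y)\quad(i\ge2).$$

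In particular, for $i\ge1$,

$$Z_i^+=\big[(1-1/D_i)Z_i+E_i/D_i\big]_+,\qquad Z_i\ge0,\qquad E_i/D_i=O(\kappa|X_0|).\tag{6}$$

Let $\sigma=2(Z_0^2+2\sum_{i\ge1}Z_i^2)^{1/2}$, which is positive. By (5) and (6), $\sigma=R^{3/2}(1+O(\nu))$ and

$$Z_0^+=(1-2/R)Z_0+O(\nu R^{1/2}),\qquad 0\le Z_i^+\le(1-4/R)_+Z_i+O(\nu R^{1/2}).\tag{7}$$

Since $(1-4/R)_+\le|1-2/R|$, we obtain $\sigma^+\le\psi(\sigma)+O(\nu\sigma^{1/3})$.

Suppose that $\sigma\le2$. Then $R\le1.6$ and $D_i<1$. By (5), $Z_0^+$ and $X_0$ have opposite signs, and $|Z_0^+|\ge|X_0|/6$. By (6), $Z_i^+=O(\kappa|Z_0^+|)$ for $i\ge1$. At the following step we therefore have $\sigma=2|Z_0|(1+O(\kappa))$, and the first relation in (7) gives $\sigma^+\ge\psi(\sigma)-O(\nu\sigma^{1/3})$.

Lemma 2 now applies with $\eta=O(\nu)$. From the time that it provides,

$$R=1+O(\nu),\qquad D_i=\tfrac14+O(\nu),\qquad X_0=\pm1+O(\nu),$$

and the sign alternates. We call a step *positive* or *negative* according to this sign.

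*The truncated multipliers.* At a negative step $E_1=-\kappa(1+O(\nu))<0$, so (6) gives $Z_1^+=0$. At the ensuing positive step,

$$X_1=-E_1/D_1=\kappa(-4+O(\nu)),\qquad Z_1^+=\kappa(4+O(\nu)).$$

At the next negative step,

$$X_1=(Z_1-E_1)/D_1=\kappa(20+O(\nu)).$$

From then on, $(A,B)=(1,0)+O(\nu)$ at positive steps, and $(A,B)=(0,1)+O(\nu)$ at negative steps.

Now let $i\ge2$, and recall that $y$ changes by $O(\rho)=O(\nu)$ in one step. At a negative step $E_i=\kappa^3(b_i\cdot y+O(\nu))$. This is negative by (3), so again $Z_i^+=0$. At the ensuing positive step,

$$X_i=\kappa^3\big(-4\,a_i\cdot y+O(\nu)\big),\qquad Z_i^+=\kappa^3\big(4(a_i\cdot y)_++O(\nu)\big).\tag{8}$$

At the next negative step,

$$X_i=\kappa^3\big(16(a_i\cdot y)_+-4\,b_i\cdot y+O(\nu)\big).\tag{9}$$

These formulas hold from a time $t_0$ that exceeds the time given by Lemma 2 by a bounded number of steps.

*The drift.* Insert (8) and (9) in (4), and add over two consecutive steps, of which one is positive and one negative. We get

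$$\Pi(y(t+2)-y(t))=4\kappa^6\rho^3\Big[\sum_{i=2}^N\Phi_{a_i,b_i}(y(t))+O(\nu)\Big].$$

Since $y(t)$ is within $\kappa$ of $P$, (3) gives (1) with $\gamma=4\kappa^6$, provided $\nu$ and $\kappa$ are small.

Finally, $Q(X)=O(\sigma^{4/3})$ and $\rho^3\sigma(0)^2\le8|z(0)|^2$. Thus (2) follows from (4) and the bound on the sum in Lemma 2, q.e.d.

The program depends on $P$, $F$, and $\delta$, but not on the rate or the initial position. Its number of variables may grow as $\delta$ decreases.

## 4. Limit Sets of the Modified Gradient Method

The steps of (II) have length $O(\rho)$, so $U_\rho$ cannot be divided into two parts separated by more than $O(\rho)$. By (U), every limit of the sets $U_\rho$ as $\rho\to0$ is therefore a compact connected subset of $\bar U$. Up to an arbitrarily small error, there is no further restriction.

THEOREM 2. *Let $P$ have dimension $k\ge2$, let $K\subset P$ be non-empty, compact, and connected, and let $0<\delta<1$. There exist a Problem* Q*, a compact set $T\subset P$ containing at least the fraction $1-\delta$ of the volume of $P$, and a neighborhood $\mathcal N$ of $T\times\{c\}$ with the following property. For every initial position in $\mathcal N$ with $z_0(0)\ne0$ and nearly all small $\rho$, the limit set $U_\rho$ of* (II) *is within distance $\delta$ of $K\times\{c\}$.*

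PROOF. Let $P^\circ=\{y\in P\mid y>0\}$, and let $\mathcal O$ consist of the points of $P^\circ$ at distance less than $\delta/4$ from $K$. This is a connected open subset of $P^\circ$.

Choose a diffeomorphism $\Psi:P^\circ\to\mathbb C\times\mathbb R^{k-2}$, written $\Psi=(re^{i\vartheta},h)$, for which the closed curve $\Gamma=\{r=1,\ h=0\}$ lies in $\mathcal O$. On a connected manifold of dimension at least two, a compactly supported diffeomorphism can carry any finite list of distinct points to any other of the same length. After composing with such a diffeomorphism of $\mathcal O$, we may suppose that $\Gamma$ passes within $\delta/4$ of every point of $K$. Then $\Gamma$ is within distance $\delta/4$ of $K$.

The compact sets $T_M=\{1/M\le r\le M,\ |h|\le M\}$ exhaust $P$ up to a null set. Take $T=T_M$ with $M\ge2$ sufficiently large. Let $F$ be a continuous field that is given on $T_{3M}$ by

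$$\dot r=1-r,\qquad\dot\vartheta=1,\qquad\dot h=-h,$$

and apply Theorem 1 with a tolerance $\delta'$.

Put $p(t)=\bar y+\Pi(y(t)-\bar y)$. By (U), we can make $d(u(t))$, and hence $|y(t)-p(t)|$, uniformly as small as we wish by taking $\mathcal N$ and $\rho$ small. Then $p(t)\in T_{2M}$ implies $y(t+1)>0$ and $y(t+2)>0$. By (2) and induction, $p(t)\in T_{2M}$ for $t\le t_0$.

For $t\ge t_0$ and $p(t)\in T_{2M}$, (1) shows that in two steps the coordinates $(r,\vartheta,h)$ of $p$ change by

$$\gamma\rho^3\big[(1-r,\ 1,\ -h)+O(\delta')\big],$$

with a constant depending only on $\Psi$ and $M$. If $\delta'$ is small, $p(t_0+2n)$ therefore remains in $T_{2M}$ for all $n$. Eventually $r-1$ and $h$ are $O(\delta')$, while $\vartheta$ increases to infinity by steps of order $\rho^3$. For small $\delta'$ and $\rho$, the limit set of this sequence is within $\delta/4$ of $\Gamma$. The intermediate iterates differ by $O(\rho)$, and $u(t)$ is uniformly close to $(p(t),c)$, q.e.d.

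In particular, we may take $K=P$. The multipliers then return infinitely often to the vicinity of every point of $\bar U$.

## 5. Both Gradient Methods on a Segment of Multipliers

We now take $m=n=2$, $c=(1,1)$, $\bar y=(\frac12,\frac12)$, and $P=\{y\ge0\mid y_1+y_2=1\}$. Problem Q then has three variables and four restrictions. We write

$$Y=y_1-y_2,\qquad s=\tfrac12(y_1+y_2-1).$$

PROBLEM Q$_{\rm I}$. *Take $\Omega=\operatorname{diag}(\omega_1,\omega_2)=\operatorname{diag}(1,2)$ and, with $X_j=\omega_jx_j$,*

$$H_0=\tfrac18\big[(X_1+X_2)^4+(X_1-X_2)^4\big],\qquad H_j=\tfrac13X_j^4\quad(j=1,2).$$

To apply (I), we use an orthonormal coordinate on the line $L^\perp$ and translate the three variables so that the optimum is $(1,1,1)$. The letters $w,x$ continue to denote deviations from the optimum.

PROBLEM Q$_{\rm II}$. *Take $\Omega$ to be the identity and, with a sufficiently small fixed $\tau>0$,*

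$$H_0=\tfrac14(x_1^4+x_2^4)+\tfrac12(1+3\tau)x_1^2x_2^2,\qquad H_j=\tau x_j^4\quad(j=1,2).$$

In each problem two oscillations compete, and the stronger one pushes $Y$ toward one end of the segment. This eventually favors the weaker one. By then, however, the weaker one is so small that $Y$ reaches the end before it has recovered. Such a delay is familiar from the entry–exit phenomenon of slow–fast systems. The following lemma gives the form that we need, with $\Delta$ denoting the forward difference.

LEMMA 4. *There is an absolute constant $\beta_0>0$ with the following property. Let $0<\varepsilon\le0.01$, $0<\alpha\le1$, $0<\beta\le\beta_0\alpha$, and $\frac14\le\mu\le1$. Suppose that sequences $J_1>0$, $J_2>0$, $Y$, and $\xi=\log J_1-\mu\log J_2$ satisfy, at every index,*

(i) $\frac12\le J_1+J_2\le\frac32$, $\ |Y|\le1+\varepsilon$, $\ |\Delta Y|\le\varepsilon$;

(ii) $\big|\Delta\xi/\alpha-(1-2Y)J_1+(1+2Y)J_2\big|\le0.01$;

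(iii) $\Delta Y\le\beta(J_1^2-J_2^2+0.01)$ *if* $Y\ge-1+\varepsilon$, *and* $\Delta Y\ge\beta(J_1^2-J_2^2-0.01)$ *if* $Y\le1-\varepsilon$.

*If initially $|Y|\ge0.9$, then each of the inequalities $Y\ge1-\varepsilon$ and $Y\le-1+\varepsilon$ holds infinitely often.*

PROOF. By (i), there is an absolute constant $M$ such that $\xi\ge M$ implies $J_2\le0.001$, and $\xi\le-M$ implies $J_1\le0.001$. We use the definition of $\xi$ only through this fact, so the situation is symmetric under $(J_1,J_2,Y,\xi)\mapsto(J_2,J_1,-Y,-\xi)$. It suffices to show that $Y\ge0.9$ is followed at some time by $Y\le-1+\varepsilon$. Suppose that it is not.

While $Y\ge0.8$, (ii) gives $\Delta\xi\le-\alpha/4$. A step with $\xi\ge M$ either increases $Y$ or leaves it at least $0.98$. There are at most $8M/\alpha+1$ steps with $|\xi|<M$, and each either lowers $Y$ by at most $3\beta$ or leaves it at least $0.98$. For small $\beta_0$ we thus reach an index with $Y\ge0.8$ and $\xi\le-M$.

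As long as $\xi\le-M$, we have $0.499\le J_2\le1.5$, and (ii) and (iii) give

$$\Delta\xi\le-\alpha(0.97+2Y)J_2,\qquad-\Delta Y\ge0.47\,\beta J_2 .$$

If $Y\le1-\varepsilon$, we also have $-\Delta Y\le1.6\,\beta J_2$. Hence $\xi$ does not increase until $Y<-0.485$. Comparing sums with integrals, we find that by then it has fallen by at least

$$\frac\alpha\beta\Big[\frac1{1.6}\int_{-0.485}^{0.8}(0.97+2Y)\,dY-O(\beta)\Big]\ge\frac\alpha\beta .$$

Afterwards, since $Y$ keeps decreasing and stays above $-1$, it can regain at most

$$\frac\alpha\beta\Big[\frac1{0.47}\int_{-1}^{-0.485}|0.97+2Y|\,dY+O(\beta)\Big]\le0.6\,\frac\alpha\beta .$$

So $\xi\le-M$ forever. But then $Y\to-\infty$, a contradiction, q.e.d.

THEOREM 3. *Apply* (I) *to Problem* Q$_{\rm I}$*, or* (II) *to Problem* Q$_{\rm II}$*. Let the initial position be sufficiently near the set of saddle-points for* (I)*, or near $\bar U$ for* (II)*, and suppose that $|Y(0)|\ge0.95$ and $z_1(0)z_2(0)\ne0$. Then $U_\rho$ converges to the whole segment $\bar U$ as $\rho\to0$. For* (II)*, a countable set of rates is to be omitted.*

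PROOF. Throughout, $\{j,k\}=\{1,2\}$.

*The system* (I). We use the classical method of averaging. Write $w=(v,v)$ and put

$$\zeta_j=\omega_j(x_j-iz_j),\qquad e_j=|\zeta_j|^2,\qquad S=e_1+e_2,\qquad q_j=1+\tfrac43y_j .$$

Let $\eta$ be a small absolute constant, and suppose that $\rho$, $S(0)$, $|v(0)|$, and $|s(0)|$ are at most $\eta$. We divide time into blocks of $\lfloor2\pi/\rho\rfloor$ steps. With $W=2v^2-2vs+4s^2$, we shall verify inductively that $\sqrt W\le3\eta$ at every step and that $S\le2\eta$ at the start of every block.

Under these bounds only $y_1$ or $y_2$ can be truncated, and never both at once. We have

$$\zeta_j^+=(1+i\rho\omega_j)\zeta_j-\rho\omega_j^2X_j(q_jX_j^2+3X_k^2),\qquad X_j=\operatorname{Re}\zeta_j .\tag{10}$$

Thus $\zeta_j$ never vanishes, and within a block

$$\zeta_j(t+l)=e^{i\omega_j\rho l}\,\zeta_j(t)\,(1+O(\rho+S)).\tag{11}$$

Since $H_j\ge0$, a truncation raises $y_j$ by at most $\rho v_+$. Consequently

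$$v^+=v+\rho(s-v),\qquad s^+=s-\rho\theta v+O(\rho S^2)$$

for some $\theta\in[\frac12,1]$ depending on the step. The derivative of $W$ along the vector $(s-v,-\theta v)$ is

$$-(4-2\theta)v^2+(6-8\theta)vs-2s^2\le-(v^2+s^2).$$

Hence, for an absolute constant $C$,

$$\sqrt{W^+}\le(1-\rho/C)\sqrt W+O(\rho S^2).\tag{12}$$

This preserves the bound on $W$. It follows that $y$ changes by $O(\eta)$ in a block.

By (10),

$$\log(e_j^+/e_j)=\rho\omega_j^2\big[\rho-2(q_jX_j^2+3X_k^2)X_j^2/e_j+O((\rho+S)^2)\big].$$

The mean of $\cos^4t$ is $3/8$, and that of $\cos^2(t+a)\cos^2(2t+b)$ is $1/4$. Summing over a block and using (11), we obtain

$$\Delta\log e_j=2\pi\omega_j^2\big[\rho-\tfrac34q_je_j-\tfrac32e_k+O(\eta(\rho+S))\big],\tag{13}$$

$$\Delta Y=\tfrac\pi4(e_1^2-e_2^2)+O(\eta S^2)+n_1-n_2 .\tag{14}$$

Here $n_j\ge0$ is the total added to $y_j$ by truncation. We can have $n_1>0$ only if $Y=-1+O(\eta)$, and $n_2>0$ only if $Y=1+O(\eta)$.

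Since $1\le q_j\le\frac73+O(\eta)$, (13) shows that $\Delta S\le-S^2/5$ when $S\ge1.4\rho$, and that $\Delta S\ge\rho S/5$ when $S\le0.55\rho$. In any block $S$ changes by a factor $1+O(\eta)$. This completes the induction, and shows that the values of $S$ at the starts of blocks enter $[\rho/2,3\rho/2]$ and remain there. The same inequalities give $\sum S^2=O(\eta)$ over the earlier blocks. By (14), $|Y|\ge0.9$ at the time of entry.

From that time on, put $J_j=e_j/\rho$ and $\mu=1/4$. We have

$$\tfrac32-\tfrac34q_1=\tfrac14(1-2Y)+O(\eta),\qquad\tfrac32-\tfrac34q_2=\tfrac14(1+2Y)+O(\eta).$$

Thus (13) and (14) give the hypotheses of Lemma 4 with

$$\alpha=\pi\rho/2,\qquad\beta=\pi\rho^2/4,\qquad\varepsilon=0.01 .$$

In particular, $|Y|\ge0.99$ at arbitrarily late times.

By (12), eventually $v,s=O(\rho^2)$, and we also have $z=O(\sqrt\rho)$. Given any $\varepsilon\in(0,0.01]$, we may therefore apply Lemma 4 again with this $\varepsilon$, starting from a late time at which $|Y|\ge0.99$, provided $\rho$ is small. The multipliers then stay within $O(\sqrt\rho)$ of $\bar U$ and pass infinitely often between $Y\ge1-\varepsilon$ and $Y\le-1+\varepsilon$, by steps of length $O(\rho)$. This proves the assertion for (I).

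*The system* (II). Here $z_j=D_jx_j$, where

$$D_j=(1+4\tau y_j)x_j^2+(1+3\tau)x_k^2 .$$

For $y\ge0$ with $y_1+y_2<3/2$, the determinant $(1+4\tau y_1)(1+4\tau y_2)-(1+3\tau)^2$ is negative. So $H_x$ has no complex zero other than the origin. By Lemma 1, we may suppose that $z_1$ and $z_2$ never vanish.

If $d(u(0))\le\tau$ and $\rho$ is small, (U) gives $d(u(t))\le\tau$ for all $t$. Then

$$z_j^+=(1-\rho/D_j)z_j,\qquad D_j=|z|^{2/3}(1+O(\tau)),$$

$$Y^+-Y=\rho\tau(x_1^4-x_2^4)+n_1-n_2,$$

with truncation terms $n_j$ as before.

The number $\sigma=(2/\rho)^{3/2}|z|$ satisfies $\sigma^+=\psi(\sigma)+O(\tau\sigma^{1/3})$. By Lemma 2, $\sigma=1+O(\tau)$ from some time on, and the sum of $\rho|x|^4$ over the earlier steps is $O(|z(0)|^2+C_\tau\rho^3)$. Thus $|Y|\ge0.9$ at that time.

Put $J_j=8z_j^2/\rho^3$ and $\mu=1$. From then on,

$$J_1+J_2=1+O(\tau),\qquad D_j=\tfrac\rho2(1+O(\tau)),\qquad x_j^2=\tfrac\rho2J_j(1+O(\tau)).$$

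Moreover,

$$D_2-D_1=\tau\big[(1-2Y)x_1^2-(1+2Y)x_2^2+O(\tau|x|^2)\big].$$

Applying the mean value theorem to $\Delta\log J_j=2\log(\rho/D_j-1)$, we find

$$\Delta\xi=4\tau\big[(1-2Y)J_1-(1+2Y)J_2+O(\tau)\big],$$

while

$$\Delta Y=\tfrac14\tau\rho^3\big[J_1^2-J_2^2+O(\tau)\big]+n_1-n_2 .$$

For small $\tau$ and $\rho$, Lemma 4 applies with $\alpha=4\tau$, $\beta=\tau\rho^3/4$, and $\varepsilon=0.01$. By (U), it applies again from a late time with any prescribed smaller $\varepsilon$, provided $\rho$ is small. We conclude as for (I), q.e.d.

Thus, for either method, the set $\bar U$ in a statement of approximate stability cannot in general be replaced by a proper closed subset. Nor can it be replaced by a single multiplier chosen to suit the rate and the initial position.

## 6. Linear Restrictions and Maximands of Low Degree

It remains to show that the features of our examples for (II) are necessary. Part (ii) of the next theorem is the classical convergence argument, which goes back to Theorem 4 of [1]. We include it because it shares its proof with part (iii).

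THEOREM 4. *Let* (a)–(d) *hold, and fix an initial position for* (II).

(i) *If $g$ is affine, then for every $\varepsilon>0$ and all sufficiently small $\rho$ there is a single $\bar u\in\bar U$ such that $|u(t)-\bar u|\le\varepsilon$ for all large $t$.*

(ii) *If $f$ is twice continuously differentiable and $f_{xx}(\bar x)$ is negative definite, then $u(t)$ converges to a point of $\bar U$ for all sufficiently small $\rho$.*

(iii) *If $f$ is a polynomial of degree at most four, there is a constant $C$ such that, for all sufficiently small $\rho$, all large $t$, and all $\bar u\in\bar U$,*

$$|u(t+1)-\bar u|^2\le|u(t)-\bar u|^2+C\rho^3 .$$

PROOF. (i) Choose $u^*$ in the relative interior of $\bar U$, and let $S$ be its support. Let $\Pi$ now be the projection onto the span of $\bar U-\bar U$, whose elements vanish outside $S$.

For $\bar u\in\bar U$ we have $\bar u\cdot g(x)=-f_x(\bar x)\cdot(x-\bar x)$, which does not depend on $\bar u$. Hence $\Pi g(x)=0$. The vector $p(t)=\Pi(u(t)-u^*)$ therefore satisfies

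$$p(t+1)=p(t)+\Pi n(t),$$

where $n(t)\ge0$ is the amount added by truncation.

We may suppose that $\varepsilon\le u_k^*$ for all $k\in S$. By (U), for large $t$,

$$|u(t)-u^*-p(t)|\le d(u(t))\le\varepsilon/4 .$$

If $k\in S$ and $n_k(t)>0$, then $u_k(t+1)=0$, and so $p_k(t+1)\le-\varepsilon/2$. It follows that

$$|p(t)|^2\ge|p(t+1)|^2-2p(t+1)\cdot n(t)\ge|p(t+1)|^2+\varepsilon\sum_{k\in S}n_k(t).$$

Thus $\sum_t|\Pi n(t)|$ is finite, and $p(t)$ converges. The set $U_\rho$ has diameter at most $\varepsilon/2$, and its points are within $\varepsilon/4$ of $\bar U$. This proves (i).

(ii) and (iii). Put $D(x)=f(\bar x)+f_x(\bar x)\cdot(x-\bar x)-f(x)$. For $x=x(u)$ and $\bar u\in\bar U$,

$$(u-\bar u)\cdot(g(x)-g(\bar x))=[\varphi(x,u)-\varphi(\bar x,u)]+[\varphi(\bar x,\bar u)-\varphi(x,\bar u)]\ge D(x).$$

Indeed, the first bracket is non-negative. The second is at least $D(x)$, because $\varphi_x(\bar x,\bar u)=0$ and $\bar u\cdot g$ is concave.

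By (U), for small $\rho$ the point $x(t)$ eventually lies in any prescribed neighborhood of $\bar x$. Since $\bar u=[\bar u-\rho g(\bar x)]_+$ and truncation does not increase distances, we then have

$$|u^+-\bar u|^2\le|u-\bar u|^2-2\rho D(x)+C\rho^2|x-\bar x|^2 .\tag{15}$$

In case (ii), $D(x)$ is at least a positive multiple of $|x-\bar x|^2$ near $\bar x$. For small $\rho$, (15) shows that $|u(t)-\bar u|$ is eventually non-increasing and that $x(t)\to\bar x$. The components $u_k(t)$ with $g_k(\bar x)>0$ then vanish for large $t$, so every limit point of $u(t)$ lies in $\bar U$. Taking such a point for $\bar u$ proves convergence.

In case (iii), for each unit vector $e$, the function $D(\bar x+re)$ is a polynomial in $r$ of degree at most four, non-negative and non-decreasing for $r\ge0$. Equivalence of norms on such polynomials, after rescaling $[0,r]$ to $[0,1]$, gives

$$D(\bar x+e)\le Cr^{-4}D(\bar x+re)\qquad(0<r\le1).$$

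By (c), the left side has a positive minimum over $e$. Hence $D(x)\ge a|x-\bar x|^4$ near $\bar x$ for some $a>0$. The last two terms of (15) are then at most $\max_r(C\rho^2r^2-2a\rho r^4)=O(\rho^3)$, q.e.d.

By (i), persistent drift in (II) requires a nonlinear restriction. A polynomial of degree at most three that is strictly concave on the whole space is a quadratic with negative definite Hessian. By (ii), four is therefore the least possible degree of a polynomial maximand. By (iii), in that degree the multipliers eventually need at least a constant times $\rho^{-3}$ steps to travel from the vicinity of a point of $\bar U$ to a fixed distance from it. Theorem 1 attains this order.
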